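\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\Rg}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf The Min-Rule on a Continuum of Hypotheses:\\
Flat Beliefs, Iterated Logarithms, and Byzantine Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a network of agents that learn a parameter in $\mathbb R^k$ with the min-rule of Mitra, Richards and Sundaram, in which each agent normalizes the pointwise minimum of its private posterior and its neighbors' beliefs. We determine the asymptotic shape of the beliefs, and find that the Bernstein--von Mises theorem fails. Along an explicit subspace, each belief becomes \emph{uniform} on a deterministic convex body, given by the agents' Fisher information matrices and by shortest paths in the network. Its width at time $t$ is of order $\sqrt{(\log\cdots\log t)/t}$, where the number of logarithms depends on the agent's position. For a scalar parameter, this number is one plus the graph distance from the nearest uninformed agent. For the Byzantine-resilient version of the rule with partially informed agents, we identify an inner and an outer body, and show that adversaries can impose essentially any shape between them, and no shape outside that range. Finally, we show that a change of normalization restores the rate $1/\sqrt t$ under every attack.
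\end{abstract}

\section{Introduction}
In distributed learning, agents combine private signals with the beliefs of their neighbors to identify an unknown state. Most rules for this task average beliefs, linearly \cite{jad} or log-linearly \cite{nedic,lalitha}. Mitra, Richards and Sundaram \cite{source} proposed taking a normalized minimum instead, and showed that a filtered version of this \emph{min-rule} tolerates Byzantine agents. They later proved that, on strongly connected networks, the min-rule rejects each false hypothesis with an exponent at least as large as that of the best agent \cite{journal}. This guarantee does not depend on the network, and improves on the exponents of the averaging rules. The approach has since been extended to quantized messages \cite{quant}, and to adversarial time-varying networks \cite{wu}.

To our knowledge, all analyses of the min-rule assume finitely many hypotheses. For log-linear pooling, continuous parameters are well understood. Concentration bounds appear in \cite{infinite}, and Wu and Uribe \cite{bvm} proved a Bernstein--von Mises theorem: under regularity conditions, beliefs become Gaussian with width of order $1/\sqrt t$. This leads to our question. \textit{What shape does the min-rule give to a belief on a continuum?}

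The answer is governed by the normalization step. With finitely many hypotheses, the normalizing constants stay bounded away from zero, and the proofs in \cite{source,journal} rest on this fact. On a continuum they can tend to zero, at speeds that differ from agent to agent. Our main result, Theorem \ref{thm:1}, determines the outcome in every dimension, on every directed graph satisfying an identifiability condition, and under arbitrary correlation between the agents. Beliefs become flat, their widths form a hierarchy of iterated logarithms, and the network enters at leading order. Theorem \ref{thm:2} determines how far Byzantine agents can deform these flat beliefs, and Theorem \ref{thm:3} gives a resilient rule without the logarithmic losses.

We state the results in Section \ref{sec:results}, give examples in Section \ref{sec:discuss}, and present the proofs in Section \ref{sec:proofs}.

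\section{Model and Problem Formulation}
\textbf{Network Model:} The agents $\V=\{1,\dots,n\}$ communicate over a fixed directed graph $\mathcal G$. The neighbors $\N_i$ of agent $i$ are the agents that transmit to it. Self-loops are allowed, so we cover both the rule of \cite{source} and that of \cite{journal}, in which agents also use their own previous beliefs.

\textbf{Observation Model:} The hypothesis set $\Theta\subset\mathbb R^k$ is compact, and the true state $\theta^\star$ is an interior point. For the analysis we choose coordinates so that $\theta^\star=0$. At each time $t\ge1$, agent $i$ observes a signal $s_{i,t}$ with law $l_i(\cdot|0)$. We assume the following. (i) Signal spaces are finite. (ii) The profiles $(s_{1,t},\dots,s_{n,t})$ are i.i.d.\ over time, with arbitrary dependence across agents. (iii) Each $l_i(w|\cdot)$ is positive and $C^3$ on a neighborhood of $\Theta$. (iv) The map $\theta\mapsto l_i(\cdot|\theta)$ has constant rank on a neighborhood of $\{\theta\in\Theta: l_i(\cdot|\theta)=l_i(\cdot|0)\}$. The last assumption holds, for example, if agent $i$ has a regular model for some linear function of $\theta$.

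Let $D_i(\theta)=D(l_i(\cdot|0)\|l_i(\cdot|\theta))$ be the KL-divergence. Let $J_i$ be agent $i$'s Fisher information matrix at $0$, and let $\nu_i=\dim\ker J_i$. We write $\gamma_{i,t}$ for the Gaussian density on $(\ker J_i)^\perp$ with covariance $J_i^\dagger$ (the pseudoinverse) and mean $J_i^\dagger\Delta_{i,t}$, where
\[
\Delta_{i,t}=t^{-1/2}\sum_{\tau\le t}\nabla_\theta\log l_i(s_{i,\tau}|0).
\]

\textbf{Adversary Model:} As in \cite{source}, an unknown set $\mathcal A$ of agents is Byzantine, and $\Rg=\V\setminus\mathcal A$ is the set of regular agents. The set $\mathcal A$ is $f$-local, meaning that $f_i=|\N_i\cap\mathcal A|\le f$ for all $i\in\Rg$. Adversaries have full information, including $\theta^\star$, and may send any nonnegative measurable function on each outgoing edge.

Our \textbf{objective} is to find the limiting shape of the regular agents' beliefs. We need a first-order version of the condition used in \cite{source}.

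\begin{definition}(\textbf{$f$-identifiability})
The graph is strongly $q$-robust w.r.t.\ $\mathcal S\subseteq\V$ if every non-empty $\mathcal C\subseteq\V\setminus\mathcal S$ contains an agent with at least $q$ neighbors outside $\mathcal C$. The model is $f$-identifiable if $\mathcal G$ is strongly $(2f+1)$-robust w.r.t.\ $\{j:D_j(\theta)>0\}$ for every $\theta\in\Theta\setminus\{0\}$, and w.r.t.\ $\{j:v^\top J_jv>0\}$ for every $v\ne0$.
\end{definition}

For $f=0$, this says that every agent can be reached from each of these sets.

\section{Learning Rules}
\subsection{The Min-Rule and its Resilient Version}
We apply the rules of \cite{source} to densities. The initial beliefs $\pi_{i,0}$ and $\mu_{i,0}$ are positive continuous densities on $\Theta$. Let $\min^{(q)}$ and $\max^{(q)}$ denote the $q$-th smallest and $q$-th largest entries of a list. At time $t\ge1$, each regular agent proceeds as follows.
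\begin{itemize}
\item \underline{\textbf{Step 1: Local belief}:} It sets $\pi_{i,t}(\theta)\propto l_i(s_{i,t}|\theta)\pi_{i,t-1}(\theta)$.
\item \underline{\textbf{Step 2: Actual belief}:} It computes and transmits
\begin{equation}\label{eq:rule}
\mu_{i,t}(\theta)=\frac1{Z_{i,t}}\min\Big\{\pi_{i,t}(\theta),\ \min\nolimits^{(f+1)}_{j\in\N_i}\mu_{j,t-1}(\theta)\Big\},
\end{equation}
where $Z_{i,t}\le1$ makes $\mu_{i,t}$ a density. The second entry is omitted if $|\N_i|<2f+1$.
\end{itemize}
For $f=0$, this is the min-rule. For $f\ge1$, it is the LFRHE algorithm of \cite{source}, since the least value that survives trimming $f$ values from each end is the $(f+1)$-th smallest.

\textbf{Intuition behind the results:} The local belief of agent $i$ is a ridge of height about $t^{(k-\nu_i)/2}$, while its neighbors' beliefs are peaks of height about $t^{k/2}$. If $\nu_i\ge1$, the minimum cuts a flat piece out of the ridge, and normalization multiplies everything by about $t^{\nu_i/2}$, including the tails. At $\theta=v\sqrt{\log t/t}$, agent $j$'s evidence is worth a factor $t^{-v^\top J_jv/2}$. It therefore has an effect only where $v^\top J_jv$ exceeds the sum of the nullities along some path. Moreover, the resulting flat belief is lower than a Gaussian peak by a power of $\log t$. It thus flattens the peak of a fully informed out-neighbor, and the process repeats with one more logarithm.

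\subsection{A Rule without Logarithmic Losses}
In the following variant, agents exchange scores $\sigma_{i,t}$, starting from $\sigma_{i,0}\equiv1$, and normalize them only for their own use:
\begin{equation}\label{eq:new}
\sigma_{i,t}(\theta)=\min\Big\{\frac{\pi_{i,t}(\theta)}{\max_\Theta\pi_{i,t}},\ 2\min\nolimits^{(f+1)}_{j\in\N_i}\sigma_{j,t-1}(\theta)\Big\},\qquad \mu_{i,t}=\frac{\sigma_{i,t}}{\int_\Theta\sigma_{i,t}}.
\end{equation}
Again, the second entry is omitted if $|\N_i|<2f+1$. The factor $2$ makes old low values expire.

\section{Main Results}\label{sec:results}
Let $\lambda_0(t)=t$ and $\lambda_{r+1}(t)=\log\lambda_r(t)$. For each agent $i$, add to the graph a node $i^\circ$, which represents its local belief, and one edge $i^\circ\to i$. Put $\N_i^+=\N_i\cup\{i^\circ\}$.

\begin{definition}(\textbf{Levels and tolls})
We define levels $\V_r$ and functions $Q_j$ recursively, writing $F_j=\{v:Q_j(v)=0\}$ and $d_j=\dim F_j$. Level $\V_0$ consists of the nodes $i^\circ$, with $Q_{i^\circ}(v)=v^\top J_iv$. For $r\ge1$, level $\V_r$ consists of the agents $i$ in no earlier level for which some $j\in\N_i^+\cap\V_{r-1}$ has $d_j\ge1$. For such $i$, set
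\[
c_i=\max_{j\in\N_i^+\cap\V_{r-1}}d_j,\qquad \W_i=\{j\in\N_i^+\cap\V_{r-1}:d_j=c_i\},\qquad Q_i=\max_{j\in\W_i}Q_j .
\]
We call $c_i$ the toll of agent $i$. The remaining agents form the level $\V_\infty$.
\end{definition}

Each $Q_j$ is a maximum of positive semidefinite quadratic forms, so $F_j$ is a subspace. Level $\V_1$ consists of the agents with $\nu_i\ge1$, and for them $c_i=\nu_i$ and $F_i=\ker J_i$.

\begin{definition}(\textbf{Limit body})
Fix $1\le r<\infty$. Let $j$ have level below $r$, and let $i$ have level at least $r$. Consider the paths from $j$ to $i$ on which all nodes after $j$ have level at least $r$. Let $\dist_r(j,i)$ be the least total toll of the level-$r$ nodes on such a path, or $\infty$ if there is no such path. Set
\begin{equation}\label{eq:phi}
\varphi^r_i(v)=\max_{j\in\V_0\cup\dots\cup\V_{r-1}}\{d_j+Q_j(v)-\dist_r(j,i)\}.
\end{equation}
The limit body of an agent $i\in\V_r$ is $K_i=\{v\in\mathbb R^k:\varphi_i^r(v)\le0\}$.
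\end{definition}

For $i\in\V_r$, we use the coordinates
\begin{equation}\label{eq:coord}
\theta=\sqrt{\frac{\lambda_r(t)}t}\,x+\frac y{\sqrt t},\qquad x\in F_i,\quad y\in F_i^\perp,
\end{equation}
and write $\hat\mu_{i,t}(x,y)$ for the density of $(x,y)$ under $\mu_{i,t}$. Volumes $|\cdot|$ are taken within $F_i$, and the space $\{0\}$ carries unit mass. For $i\in\V_\infty$, we put $F_i=K_i=\{0\}$ and $\theta=y/\sqrt t$.

\begin{theorem}\label{thm:1}
Suppose $\Rg=\V$, the model is $0$-identifiable, and the agents use \eqref{eq:rule} with $f=0$. Then, for every agent $i$, the following hold.
\begin{enumerate}
\item[(i)] $K_i$ is a compact, convex, symmetric neighborhood of $0$ in $F_i$.
\item[(ii)] There are random densities $g_{i,t}$ on $F_i^\perp$ such that
\[
\iint\Big|\hat\mu_{i,t}(x,y)-\frac{\mathbf 1_{K_i}(x)}{|K_i|}\,g_{i,t}(y)\Big|\,dx\,dy\to0\quad\text{in probability}.
\]
They satisfy $g_{i,t}(y)\le C_te^{-|y|^2/C_t}$, with $C_t$ bounded in probability.
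\item[(iii)] For $i\in\V_1$, one can take $g_{i,t}=\gamma_{i,t}$.
\end{enumerate}
\end{theorem}

Thus the belief is flat along $F_i$, with width of exact order $\sqrt{\lambda_r(t)/t}$, and has width of exact order $1/\sqrt t$ across $F_i$. Agent $i$ attains the parametric rate if and only if $F_i=\{0\}$.

To describe the influence of adversaries, let $q_i^+=f+1$ and $q_i^-=f+1-f_i$. For each sign and each $v\in\mathbb R^k$, consider the system
\begin{equation}\label{eq:bell}
\varphi_i^\pm(v)=\max\Big\{v^\top J_iv,\ \max\nolimits^{(q_i^\pm)}_{j\in\N_i\cap\Rg}\varphi_j^\pm(v)-\nu_i\Big\},\qquad i\in\Rg .
\end{equation}

\begin{theorem}\label{thm:2}
Suppose the model is $f$-identifiable, $\nu_i\ge1$ for all $i\in\Rg$, and the regular agents use \eqref{eq:rule}. Then each system \eqref{eq:bell} has a unique solution. The sets $K_i^\pm=\{v:\varphi_i^\pm(v)=0\}$ are compact neighborhoods of $0$ in $F_i=\ker J_i$, and $K_i^-\subseteq K_i^+$. For each $i\in\Rg$, in the coordinates \eqref{eq:coord} with $r=1$, the following hold.
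\begin{enumerate}
\item[(i)] Under every attack, there are weights $\mathbf 1_{K_i^-}(x)\le w_t(x,y)\le\mathbf 1_{K_i^+}(x)$ such that the $L^1$ distance between $\hat\mu_{i,t}$ and the density proportional to $w_t(x,y)\gamma_{i,t}(y)$ tends to $0$ in probability.
\item[(ii)] Let $K_i^-\subseteq E\subseteq K_i^+$, where $E$ is a Borel set whose boundary in $F_i$ has measure zero. Then there is an attack, using only probability densities, for which (i) holds with $w_t(x,y)=\mathbf 1_E(x)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:3}
Suppose the model is $f$-identifiable and the regular agents use \eqref{eq:new}. Then
\[
\mu_{i,t}(\theta)\le C_t\,t^{k/2}e^{-t|\theta|^2/C_t}\qquad\text{for all }i\in\Rg,\ \theta\in\Theta,
\]
where $C_t$ is bounded in probability, uniformly over attacks.
\end{theorem}

\section{Discussion}\label{sec:discuss}
\textbf{(Dependence on the Network)}: For an agent with $\nu_i\ge1$, the limit body is
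\[
K_i=\{v:\ v^\top J_jv\le\delta(j,i)\text{ for all }j\in\V\}.
\]
Here $\delta(j,i)$ is the least sum of the nullities of the agents after $j$ on a path from $j$ to $i$, and $\delta(i,i)=0$. In effect, the information of agent $j$ is divided by its weighted distance to $i$. This contrasts with the network-independent guarantee of \cite{journal} for finite $\Theta$. The body depends on neither the priors nor the correlations between agents.

\textbf{(The Hierarchy of Logarithms)}: Let $k=1$, and call agent $j$ uninformed if $J_j=0$. An agent at distance $h$ from the set of uninformed agents has level $h+1$ and $F_i=\mathbb R$. Hence, in a strongly connected network, one uninformed agent deprives every agent of the parametric rate.

All levels occur. On the path $1\to2\to\dots\to n$, suppose agent $1$ can identify $\theta^\star$, $J_2=0$, and all other $J_i=1$. The beliefs of agents $2,3,4,\dots$ are then asymptotically uniform on intervals centered at $\theta^\star$, with half-widths
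\[
\sqrt{\frac{\log t}t},\qquad\sqrt{\frac{\log\log t}t},\qquad\sqrt{\frac{\log\log\log t}t},\qquad\dots
\]
These distinctions are asymptotic, and the deeper levels would not be visible at practical sample sizes.

For $k\ge2$, the rate is not monotone in the edge set. Let $J_1=\mathrm{diag}(1,0)$, $J_2=\mathrm{diag}(0,1)$ and $J_3=I$, and suppose agent $3$ can identify $\theta^\star$ and transmits to the other two. Agent $3$ has the parametric rate if it listens to neither of them, or to both. If it listens to exactly one, its width is of order $\sqrt{\log\log t/t}$.

\textbf{(Adversarial Bias)}: Take the complete graph on four agents, without self-loops, with $f=1$, $\mathcal A=\{4\}$ and $\Theta=[-\frac14,\frac14]^2$. Let the signals be Bernoulli with means $(1+e_j^\top\theta)/2$, where $e_1,\dots,e_4$ are $(1,0),(0,1),(1,2),(1,1)$. This model is $1$-identifiable, and $J_j=e_je_j^\top$. On the second axis, \eqref{eq:bell} gives $K_1^-=[-\frac12,\frac12]$ and $K_1^+=[-1,1]$. By choosing $E=[-\frac12,1]$, the adversary moves agent $1$'s median for $\theta_2$ to $(\frac14+o(1))\sqrt{\log t/t}$. The attack thus also destroys the $\sqrt t$-consistency of this point estimate.

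\textbf{(Assumptions in Theorem \ref{thm:2})}: The condition $\nu_i\ge1$ says that no regular agent can estimate the whole parameter alone. Without it, Lemma \ref{lem:2} still gives contraction at rate $\sqrt{\log t/t}$ under every attack, but we do not determine the attainable shapes.

\textbf{(Related Ideas)}: Suppose an uninformed agent listens only to a Bayesian agent with the same prior. Its belief is then proportional to the prior on the set where the sender's posterior exceeds the prior. Level sets of this ratio are Robbins' confidence sequences \cite{robbins}, whose width $\sqrt{\log t/t}$ is classical. The level-one tolls come from the dimension penalty of Schwarz \cite{schwarz}. Combining sup-normalized functions by a minimum, as in \eqref{eq:new}, is familiar from possibility theory \cite{dubois}. The propagation argument in Lemma \ref{lem:2} is adapted from \cite{source}.

\section{Proofs of the Main Results}\label{sec:proofs}
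Define
\[
L_{i,\tau}(\theta)=\prod_{p\le\tau}\frac{l_i(s_{i,p}|\theta)}{l_i(s_{i,p}|0)},\qquad m_{i,\tau}=\int_\Theta\pi_{i,0}L_{i,\tau},\qquad B_t(b)=\{\theta\in\Theta:t|\theta|^2\le b\},
\]
so that $\pi_{i,\tau}=\pi_{i,0}L_{i,\tau}/m_{i,\tau}$. Let $\xi_{i,\tau}$ be the vector of agent $i$'s signal counts up to time $\tau$, minus its mean. Given $M\ge1$, call a time $t$ \emph{$M$-typical} for a sample path if
\[
|\xi_{i,\tau}|\le M\sqrt t\quad\text{and}\quad m_{i,\tau}\le M\qquad\text{for all }i\text{ and all }\tau\le t .
\]
Both processes are martingales, and $m_{i,\tau}$ is positive with mean one. By Doob's maximal inequality, each $t$ is $M$-typical with probability at least $1-2n/M$.

It therefore suffices to fix $M$ and prove deterministic estimates at large $M$-typical times $t$. All terms $O(\cdot)$, $o(\cdot)$ and all positive constants $c,C$ are uniform over sample paths and attacks. They may depend on $M$ and on fixed parameters $\rho,\varepsilon$. The constants $c_0,C_0$ depend only on the model and the priors. If $t$ is $M$-typical, then each $\tau\in[\varepsilon t,t]$ is $M/\sqrt\varepsilon$-typical. Hence \emph{an estimate proved at time $t$ for every $M$ also holds uniformly at the times $\tau\in[\varepsilon t,t]$.} We use this fact throughout.

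We begin with standard estimates on local beliefs.

\begin{lemma}\label{lem:1}
For each regular agent $i$, the following hold.
\begin{enumerate}
\item[(a)] On $\Theta$, we have $L_{i,t}\le Ce^{-tD_i/2}$ and $\pi_{i,t}\le Ct^{(k-\nu_i)/2}e^{-tD_i/2}$.
\item[(b)] For each $\rho$, uniformly on $B_t(\rho\log t)$,
\[
-2\log\big(t^{-k/2}\pi_{i,t}(\theta)\big)=\nu_i\log t+t\theta^\top J_i\theta-2\sqrt t\,\Delta_{i,t}^\top\theta+b_{i,t}+o(1).
\]
Here $b_{i,t}=O(1)$ does not depend on $\theta$, and $|\Delta_{i,t}^\top v|\le C(v^\top J_iv)^{1/2}$ for all $v$.
\item[(c)] For all $\tau\le t$ and $\theta\in\Theta$, we have $\pi_{i,\tau}(0)\ge c$ and
\[
-C_0(1+M\sqrt t|\theta|+t|\theta|^2)\le\log\frac{\pi_{i,\tau}(\theta)}{\pi_{i,\tau}(0)}\le C_0(1+M\sqrt t|\theta|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The likelihoods are bounded below, so $D_i(\theta)\asymp|l_i(\cdot|\theta)-l_i(\cdot|0)|^2$. In particular, $D_i(\theta)\le C_0|\theta|^2$. Also,
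\begin{equation}\label{eq:lik}
\log L_{i,\tau}(\theta)+\tau D_i(\theta)=\sum_w\xi_{i,\tau}(w)\log\frac{l_i(w|\theta)}{l_i(w|0)},
\end{equation}
and the right side is at most $C_0|\xi_{i,\tau}|\sqrt{D_i(\theta)}$ in absolute value. Together with $m_{i,\tau}\le M$, this proves (c). It also gives
\begin{equation}\label{eq:sand}
-2tD_i-C\le\log L_{i,t}\le-tD_i/2+C.
\end{equation}
The rank in assumption (iv) is $k-\nu_i$. By the constant rank theorem, the compact set $\{D_i=0\}$ is covered by finitely many charts in which $D_i$ is comparable to the squared norm of the first $k-\nu_i$ coordinates. Outside these charts, $D_i$ is bounded away from zero. Since $0$ is interior, it follows that $\mathrm{vol}\{\theta\in\Theta:D_i\le u\}\asymp\min\{u,1\}^{(k-\nu_i)/2}$ for $u>0$. Integrating the exponentials of \eqref{eq:sand} gives $m_{i,t}\asymp t^{-(k-\nu_i)/2}$, and hence (a).

For (b), expand \eqref{eq:lik} at $0$. The remainder is $O(t|\theta|^3+\sqrt t|\theta|^2)=o(1)$, and $\pi_{i,0}$ is continuous. The last bound follows from the Cauchy--Schwarz inequality, since $\Delta_{i,t}=t^{-1/2}\sum_w\xi_{i,t}(w)\nabla\log l_i(w|0)$.
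\end{proof}

\begin{lemma}\label{lem:2}
Suppose the model is $f$-identifiable.
\begin{enumerate}
\item[(a)] For each $\theta\in\Theta$, the agents can be ordered so that each agent $j$ either satisfies $D_j(\theta)\ge c_0|\theta|^2$ or has $2f+1$ earlier neighbors. The same holds for each $v\in\mathbb R^k$, with the condition $v^\top J_jv\ge c_0|v|^2$.
\item[(b)] Under \eqref{eq:rule}, every $i\in\Rg$ satisfies $ce^{-Ct|\theta|^2}\le\mu_{i,t}(\theta)\le t^Ce^{-ct|\theta|^2}$ on $\Theta$. In particular, for some constant $\rho_0$, the mass of $\mu_{i,t}$ outside $B_t(\rho_0\log t)$ is at most $1/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal S$ range over the sets w.r.t.\ which $\mathcal G$ is strongly $(2f+1)$-robust. Put
\[
\kappa(\theta)=\max_{\mathcal S}\min_{j\in\mathcal S}D_j(\theta),\qquad \kappa_2(v)=\max_{\mathcal S}\min_{j\in\mathcal S}v^\top J_jv.
\]
Both functions are continuous, and positive away from $0$. Moreover, $\kappa_2$ is $2$-homogeneous, and $\kappa(\theta)=\kappa_2(\theta)/2+O(|\theta|^3)$. By compactness, both are at least $c_0|\cdot|^2$. To obtain (a), list a maximizing $\mathcal S$ first, and then apply robustness repeatedly to the set of unlisted agents.

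For (b), we use two properties of the $(f+1)$-th smallest value received by a regular agent. It is at least the least value sent by a regular neighbor, and it obeys any upper bound shared by $f+1$ regular neighbors.

By the first property, induction and $Z\le1$, the minimum in \eqref{eq:rule} is at least the least of the numbers $\mu_{j,0}(\theta)$ and $\pi_{j,\tau}(\theta)$ with $j\in\Rg$ and $\tau\le t$. By Lemma \ref{lem:1}(c), this is at least $ce^{-Ct|\theta|^2}$. We obtain the lower bound, and by integration, $Z_{i,t}\ge ct^{-k/2}$.

For the upper bound, induct along the order in (a). If $D_j(\theta)\ge c_0|\theta|^2$, use Lemma \ref{lem:1}(a). Any other regular agent has $f+1$ earlier regular neighbors, so the second property applies. Each of the at most $n$ normalizations costs a factor of at most $Ct^{k/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
Put $\mu_{i^\circ,t}=\pi_{i,t+1}$. For every node $j$, define
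\[
H_{j,t}(\theta)=-2\log\big(t^{-k/2}\mu_{j,t}(\theta)\big),\qquad a_{j,t}=H_{j,t}(0).
\]
The min-rule becomes
\begin{equation}\label{eq:rec}
H_{i,t}=\max_{j\in\N_i^+}H_{j,t-1}-z_{i,t},\qquad z_{i,t}=-2\log Z_{i,t}-k\log\tfrac t{t-1}\ \ge\ -k\log\tfrac t{t-1}.
\end{equation}

For an agent $i$, the function $\mu_{i,t}$ is a finite minimum of positive multiples of functions $\mu_{j,0}$ and $\pi_{j,\tau}$ with $\tau\le t$. So $\mu_{i,t}(\theta)/\mu_{i,t}(0)$ lies between the least and the greatest of the corresponding ratios. Lemma \ref{lem:1}(c) gives
\begin{equation}\label{eq:ratio}
-C_0(1+M\sqrt t|\theta|)\le H_{i,t}(\theta)-a_{i,t}\le C_0(1+M\sqrt t|\theta|+t|\theta|^2).
\end{equation}
Integrating $\mu_{i,t}=t^{k/2}e^{-H_{i,t}/2}$ over $B_t(1)$ and over $B_t(b)$ then shows that
\begin{equation}\label{eq:height}
a_{i,t}\ge-C,\qquad\text{and}\qquad a_{i,t}\le C\sqrt b\ \text{ whenever } b\ge1\text{ and }\mu_{i,t}(B_t(b))\ge\tfrac12 .
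\end{equation}

We prove the theorem by induction on the level, together with the following claim. For $j\in\V_q$ with $q$ finite, and for each $\rho$, uniformly over $\theta,\theta'\in B_t(\rho\lambda_{q+1}(t))$,
\begin{align}
H_{j,t}(\theta)&=d_j\lambda_{q+1}(t)+tQ_j(\theta)+O\big(1+\sqrt{tQ_j(\theta)}\big),\label{eq:I1}\\
H_{j,t}(\theta)-H_{j,t}(\theta')&=o(1)\qquad\text{if }\theta-\theta'\in F_j.\label{eq:I2}
\end{align}
For $q=0$, this follows from Lemma \ref{lem:1}(b), because $\log(\pi_{i,t+1}/\pi_{i,t})$ is a bounded constant plus $O(|\theta|)$.

Fix $r\ge1$, and assume the claim for all $q<r$. Write $\lambda=\lambda_r(t)$ and $v=\theta\sqrt{t/\lambda}$. Let $\U$ be the set of agents of level at least $r$, including $\V_\infty$. For $i\in\U$, write $\varphi_i=\varphi_i^r$, and put $\bar c_i=c_i$ if $i\in\V_r$ and $\bar c_i=0$ otherwise.

Call $j\notin\U$ a \emph{boundary node} if it has an edge into $\U$, and put $\varphi_j=d_j+Q_j$ for such a node. If a boundary node has $d_j\ge1$, then by the definition of the levels it lies in $\V_{r-1}$, and all its out-neighbors in $\U$ lie in $\V_r$. Since $\lambda_r(\tau)=\lambda+O(1)$ for $\tau\in[\varepsilon t,t]$, \eqref{eq:I1} gives, for every boundary node $j$ and every such $\tau$,
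\begin{equation}\label{eq:bdry}
a_{j,\tau}=d_j\lambda+O(1),\qquad H_{j,\tau}(\theta)=\lambda\Big(d_j+\frac\tau tQ_j(v)\Big)+O(\sqrt\lambda)\quad\text{on }B_t(\rho\lambda).
\end{equation}
Splitting the paths in \eqref{eq:phi} at their last edge gives
\begin{equation}\label{eq:dp}
\varphi_i=\max_{j\in\N_i^+}\varphi_j-\bar c_i\ \ge\ 0,\qquad i\in\U.
\end{equation}
For the inequality, take $j\in\W_i$ if $i\in\V_r$, and $j=i^\circ$ otherwise.

\textbf{\underline{Step 1}:} \textit{Finding the normalizing constants}. We claim that, for every $i\in\U$ and every sufficiently large $\rho$,
\begin{equation}\label{eq:step1}
\mu_{i,t}(B_t(\rho\lambda))\to1,\qquad a_{i,t}=O(\sqrt\lambda),\qquad z_{i,t}=\bar c_i\lambda+O(\sqrt\lambda).
\end{equation}
The second statement follows from the first by \eqref{eq:height}. The third then follows from \eqref{eq:bdry} and from \eqref{eq:rec} at $\theta=0$. For $r=1$, the first statement is Lemma \ref{lem:2}(b).

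Let $r\ge2$, so that $J_i$ is positive definite for all $i\in\U$. Let $\beta\ge1$ be any upper bound on the numbers $a_{j,t-1}$ with $j\in\N_i^+$. By \eqref{eq:rec} and \eqref{eq:height}, $z_{i,t}\le\beta+C$. Keeping only $j=i^\circ$ in \eqref{eq:rec} and using Lemma \ref{lem:1}(b), we get
\begin{equation}\label{eq:env}
H_{i,t}(\theta)\ge ct|\theta|^2-\beta-C\qquad\text{on }B_t(\rho_0\log t).
\end{equation}
Hence, for a suitable $C'$, the mass of $\mu_{i,t}$ outside $B_t(C'\beta)$ is at most $e^{-\beta}+1/t$. By \eqref{eq:height}, $a_{i,t}\le C\sqrt\beta$.

Apply this at each $\tau\in[t/2,t]$. With $A_\tau=\max_{i\in\U}a_{i,\tau}$, and using \eqref{eq:bdry}, we obtain
\[
A_\tau\le C\sqrt{\max\{A_{\tau-1},C\lambda\}}\le\max\{A_{\tau-1}/2,\ C''\lambda\}.
\]
Lemma \ref{lem:2}(b) gives $A_{\lceil t/2\rceil}\le C\log t$, so $A_{t-1}\le C''\lambda$. We may therefore take $\beta=C\lambda$ at time $t$. This proves \eqref{eq:step1}.

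\textbf{\underline{Step 2}:} \textit{Reducing the dynamics to shortest paths}. We claim that, for every $i\in\U$ and every $\rho$,
\begin{equation}\label{eq:step2}
H_{i,t}(\theta)=\lambda\big(\varphi_i(v)+o(1)\big)\qquad\text{uniformly on }B_t(\rho\lambda).
\end{equation}
For the lower bound, apply \eqref{eq:rec} along a simple path that attains the maximum in \eqref{eq:phi}. Such a path has at most $n$ edges, so \eqref{eq:bdry} and \eqref{eq:step1} give the bound.

For the upper bound, we must control old values that circulate in cycles of zero toll. Fix $\varepsilon\in(0,1)$ and $\theta$. Starting from $(i,t)$, move backward in time, always to a node that attains the maximum in \eqref{eq:rec} at $\theta$. Stop at the first pair $(j,\tau)$ for which $j\notin\U$ or $\tau=\lceil\varepsilon t\rceil$. Then
\[
H_{i,t}(\theta)=H_{j,\tau}(\theta)-\Sigma,
\]
where $\Sigma$ is the sum of the terms $z$ met on the way.

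Suppose $j\notin\U$. By \eqref{eq:step1}, each visit to an agent $h\in\V_r$ contributes at least $(1-o(1))c_h\lambda$ to $\Sigma$. By \eqref{eq:rec}, all other visits together contribute at least $-k\log(1/\varepsilon)$. Thus $\Sigma\ge\lambda(\dist_r(j,i)-o(1))$, and \eqref{eq:bdry} gives $H_{i,t}(\theta)\le\lambda(\varphi_i(v)+o(1))$.

Suppose instead that $j\in\U$. Applying \eqref{eq:rec} at $\theta=0$ along the same walk gives $a_{i,t}\ge a_{j,\tau}-\Sigma$. By \eqref{eq:step1}, and by \eqref{eq:ratio} at time $\tau=\lceil\varepsilon t\rceil$,
\[
H_{i,t}(\theta)\le a_{i,t}+H_{j,\tau}(\theta)-a_{j,\tau}\le C_0\varepsilon\rho\lambda+O(\sqrt\lambda).
\]
Since $\varphi_i\ge0$, letting $t\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:step2}.

\textbf{\underline{Step 3}:} \textit{Identifying the limit}. Let $i\in\V_r$, and define
\[
\psi=\max_{j\in\N_i^+\setminus\W_i}\varphi_j-c_i,\qquad \tilde H=\max_{j\in\W_i}H_{j,t-1}-c_i\lambda .
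\]
The first maximum is over a non-empty set, by identifiability if $r=1$, and because $i^\circ\notin\W_i$ if $r\ge2$. The function $\psi$ is convex and even. For $j\in\U$, \eqref{eq:step1} and \eqref{eq:step2} give $\varphi_j(0)=0$. Boundary nodes in $\N_i^+\setminus\W_i$ have $d_j\le c_i-1$. Hence $\psi(0)\le-1$.

By \eqref{eq:dp}, $\varphi_i=\max\{Q_i,\psi\}$, so $K_i=\{x\in F_i:\psi(x)\le0\}$. This set is bounded, by Lemma \ref{lem:2}(a) if $r=1$, and because $\varphi_i\ge Q_{i^\circ}-c_i$ if $r\ge2$. This proves (i). By convexity, each ray from $0$ contains at most one zero of $\psi$, so $\{x\in F_i:\psi(x)=0\}$ has measure zero.

Choose $\rho\ge1$ so that \eqref{eq:step1} holds and $K_i\subset\{|x|^2<\rho\}$. On $B_t(\rho\lambda)$, equations \eqref{eq:rec}, \eqref{eq:bdry} and \eqref{eq:step2} give
\begin{equation}\label{eq:split}
H_{i,t}(\theta)+z_{i,t}-c_i\lambda=\max\big\{\tilde H(\theta),\ \lambda(\psi(v)+o(1))\big\}.
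\end{equation}
We have $F_i\subseteq F_j$ and $d_j=c_i$ for $j\in\W_i$. So, on the same set and in the coordinates \eqref{eq:coord}, the induction hypothesis gives
\begin{equation}\label{eq:tilde}
\tilde H(\theta)=Q_i(y)+O\big(1+\sqrt{Q_i(y)}\big),\qquad\tilde H(\theta)=\tilde H(y/\sqrt t)+o(1).
\end{equation}
Here $Q_i(y)=tQ_i(\theta)$, and $Q_i(y)\asymp|y|^2$ on $F_i^\perp$. Define
\[
G_t(x,y)=e^{-(H_{i,t}(\theta)+z_{i,t}-c_i\lambda)/2}\,\mathbf 1\{\theta\in B_t(\rho\lambda)\},\qquad g_t(y)=e^{-\tilde H(y/\sqrt t)/2}\,\mathbf 1\{|y|^2\le\lambda\}.
\]
Both functions are at most $Ce^{-c|y|^2}$, $G_t$ vanishes for $|x|^2>\rho$, and $\int g_t\asymp1$.

For fixed $(x,y)$, we have $v\to x$ and $\tilde H(\theta)=O(1)$. By \eqref{eq:split} and \eqref{eq:tilde}, $G_t(x,y)-g_t(y)\to0$ if $\psi(x)<0$, and $G_t(x,y)\to0$ if $\psi(x)>0$. Dominated convergence, applied along any sequence of sample paths and typical times, yields
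\begin{equation}\label{eq:L1}
\iint|G_t(x,y)-\mathbf 1_{K_i}(x)g_t(y)|\,dx\,dy\to0 .
\end{equation}
The function $G_t$ is proportional to $\hat\mu_{i,t}$ on a set whose mass tends to one. This proves (ii), with $g_{i,t}=g_t/\int g_t$, a definition that does not involve $M$. If $r=1$, then $\W_i=\{i^\circ\}$, and Lemma \ref{lem:1}(b) gives (iii).

\textbf{\underline{Step 4}:} \textit{Closing the induction}. Since $d\theta=\lambda^{d_i/2}t^{-k/2}dx\,dy$,
\[
\mu_{i,t}(B_t(\rho\lambda))=\lambda^{d_i/2}e^{(z_{i,t}-c_i\lambda)/2}\iint G_t .
\]
The left side tends to one, and $\iint G_t\asymp1$ by \eqref{eq:L1}. Hence $z_{i,t}=c_i\lambda-d_i\log\lambda+O(1)$.

On $B_t(\rho'\log\lambda)$, for any fixed $\rho'$, we have $v\to0$ uniformly. Since $\psi(0)\le-1$ and $\tilde H\ge-C$, the maximum in \eqref{eq:split} equals $\tilde H$ there. On that set, therefore,
\[
H_{i,t}=\tilde H+d_i\lambda_{r+1}(t)+O(1),
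\]
where the $O(1)$ term does not depend on $\theta$. Now \eqref{eq:tilde} gives \eqref{eq:I1} and \eqref{eq:I2} for agent $i$. This completes the induction.

It remains to treat $\V_\infty$. Its agents have positive definite $J_i$. Every node $j$ of finite level with an edge into $\V_\infty$ has $d_j=0$, and so $a_{j,\tau}=O(1)$ by \eqref{eq:I1}. The recursion for $A_\tau$ in Step 1 therefore applies with $\U=\V_\infty$ and $\lambda$ replaced by $1$. It gives \eqref{eq:env} with $\beta=O(1)$. By Lemma \ref{lem:2}(b), statement (ii) holds with $g_{i,t}$ equal to $\hat\mu_{i,t}$ conditioned on $\{|y|^2\le\log t\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Let $\lambda=\log t$ and $v=\theta\sqrt{t/\lambda}$, and keep the notation $H$ and $z$. Since $\nu_i\ge1$, identifiability forces $|\N_i|\ge2f+1$ for all $i\in\Rg$. Let $Y_{i,t}(\theta)$ be the $(f+1)$-th largest of the values $H_{j,t-1}(\theta)\in(-\infty,\infty]$ received by agent $i$. Then
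\begin{equation}\label{eq:recB}
H_{i,t}=\max\{H_{i^\circ,t-1},Y_{i,t}\}-z_{i,t},\qquad
\max\nolimits^{(q_i^+)}_{j\in\N_i\cap\Rg}H_{j,t-1}\le Y_{i,t}\le\max\nolimits^{(q_i^-)}_{j\in\N_i\cap\Rg}H_{j,t-1}.
\end{equation}

\textbf{\underline{Step 1}:} \textit{Solving the systems}. For fixed $v$, let $T^\pm:\mathbb R^\Rg\to\mathbb R^\Rg$ be the maps given by the right side of \eqref{eq:bell}. They are monotone and $1$-Lipschitz in the sup norm, and $0\le T^+\le T^-$.

Let $T$ be either map. Since all $\nu_i\ge1$, the vector $\max\{T\chi,b-1\}$ depends only on $\max\{\chi,b\}$, for any real $b$. Hence, for $p\ge\max\{b,1\}$, the vector $T^p\chi$ is the same for all $\chi\le b$. Comparing $\chi=0$ with $\chi=T0$ shows that $T^p0$ is a fixed point for large $p$, and the same observation gives uniqueness.

On bounded sets of $v$, one value of $p$ suffices. So $\varphi^\pm$ are continuous, $\varphi^+\le\varphi^-$, and $\varphi^\pm(0)=0$. Induction along the order of Lemma \ref{lem:2}(a) gives $\varphi_i^+(v)\ge c_0|v|^2-nk$.

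Let $\psi_i^\pm(v)$ be the second entry of the maximum in \eqref{eq:bell}. Then $K_i^\pm=\{x\in F_i:\psi_i^\pm(x)\le0\}$ and $\psi_i^\pm(0)=-\nu_i<0$. This proves the assertions about $K_i^\pm$. Finally, unfolding \eqref{eq:bell} shows that each value $\psi_i^\pm(x)$ has the form $x^\top J_jx-m$ for some agent $j$ and some integer $m\ge1$. The zero sets of $\psi_i^\pm$ therefore have measure zero in $F_i$.

\textbf{\underline{Step 2}:} \textit{Adversaries cannot change the tolls}. Let $B=B_t(\rho_0\lambda)$. By Lemmas \ref{lem:1}(a) and \ref{lem:2}(b),
\[
Z_{i,t}/2\le Z_{i,t}\,\mu_{i,t}(B)\le\pi_{i,t}(B)\le Ct^{-\nu_i/2}\lambda^{k/2}.
\]
Thus $z_{i,t}\ge(\nu_i-o(1))\lambda$.

For the converse, take $\theta\in B_t(1)$ and $\tau=t-O(1)$. Then $H_{i^\circ,\tau-1}(\theta)=\nu_i\lambda+O(1)$, so \eqref{eq:recB} gives
\[
\max_{i\in\Rg}H_{i,\tau}(\theta)\le\max\Big\{o(\lambda),\ \max_{j\in\Rg}H_{j,\tau-1}(\theta)-\lambda/2\Big\}.
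\]
By Lemma \ref{lem:2}(b), all these values are at most $(k+1)\lambda$. Iterating $2k+2$ times gives $Y_{i,t}\le o(\lambda)$ on $B_t(1)$. On this ball, the minimum in \eqref{eq:rule} therefore equals $\pi_{i,t}$, and Lemma \ref{lem:1}(b) gives $Z_{i,t}\ge ct^{-\nu_i/2}$. Hence $z_{i,t}=(\nu_i+o(1))\lambda$ under every attack.

\textbf{\underline{Step 3}:} \textit{Bounding every attack}. Choose $\rho\ge\rho_0$ with $K_i^+\subset\{|x|^2<\rho\}$. For $\theta\in B_t(\rho\lambda)$ and $\tau=t-O(1)$, put $\chi_\tau=(H_{j,\tau}(\theta)/\lambda)_{j\in\Rg}$. By Lemma \ref{lem:2}(b), $\chi_\tau\le C$. By Lemma \ref{lem:1}(b), Step 2 and \eqref{eq:recB},
\begin{equation}\label{eq:T}
T^+\chi_{\tau-1}-o(1)\le\chi_\tau\le T^-\chi_{\tau-1}+o(1).
\end{equation}
By Step 1, a bounded number of iterations gives $\varphi^+(v)-o(1)\le\chi_{t-1}\le\varphi^-(v)+o(1)$. Thus, for fixed $(x,y)$,
\begin{equation}\label{eq:gap}
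\psi_i^+(x)-o(1)\le\frac{Y_{i,t}(\theta)-H_{i^\circ,t-1}(\theta)}\lambda\le\psi_i^-(x)+o(1).
\end{equation}
Now $\mu_{i,t}$ is proportional to $\tilde w_t\pi_{i,t}$, where $\tilde w_t=\min\{1,e^{-(Y_{i,t}-H_{i^\circ,t-1})/2}\}$. By \eqref{eq:gap}, $\tilde w_t\to1$ where $\psi_i^-(x)<0$, and $\tilde w_t\to0$ where $\psi_i^+(x)>0$. By Lemma \ref{lem:1}(b), $\pi_{i,t}$ is proportional to $(1+o(1))\gamma_{i,t}(y)$ on $B_t(\rho\lambda)$.

Let $w_t$ equal $1$ for $x\in K_i^-$, equal $\tilde w_t$ for $x\in K_i^+\setminus K_i^-$ and $\theta\in\Theta$, and vanish otherwise. Dominated convergence and Lemma \ref{lem:2}(b) prove (i).

\textbf{\underline{Step 4}:} \textit{Realizing a given shape}. At each large time $\tau$, let every adversary send, on all its outgoing edges, the uniform density on
\[
\sqrt{\log\tau/\tau}\;\{x+x':\ x\in E,\ x'\in F_i^\perp,\ |x'|\le1\}.
\]
The corresponding value of $H$ is $k\log\log\tau+O(1)$ on this set, and $+\infty$ off it. Fix $(x,y)$, and consider the times $\tau=t-O(1)$.

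Suppose $x$ is in the interior of $E$. Then the adversarial values at $\theta$ are $o(\lambda)$, while the regular values are at least $-o(\lambda)$ by \eqref{eq:T}. So the lower bound in \eqref{eq:recB} is attained up to $o(\lambda)$ at every regular agent. The lower bounds in \eqref{eq:T} and \eqref{eq:gap} are then attained up to $o(1)$. Since $E\subseteq K_i^+$, we get $\tilde w_t\to1$ for almost every such $x$.

Suppose $x$ is outside the closure of $E$. Then the adversarial values are $+\infty$, and the three upper bounds are attained in the same sense. Since $x\notin K_i^-$, we have $\psi_i^-(x)>0$, and so $\tilde w_t\to0$. Dominated convergence proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
\begin{proof}
Put $\bar\pi_{j,\tau}=\pi_{j,\tau}/\max_\Theta\pi_{j,\tau}$. For $\tau\in[t/2,t]$, Lemma \ref{lem:1}(a) gives $\bar\pi_{j,\tau}\le\pi_{j,\tau}/\pi_{j,\tau}(0)\le Ce^{-\tau D_j/2}$. We induct along the order of Lemma \ref{lem:2}(a), now losing only a factor $2$ per step. This gives $\sigma_{i,t}(\theta)\le C2^ne^{-ct|\theta|^2}$ on $\Theta$.

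For a lower bound, recall that the filtered value is at least the least value sent by a regular neighbor. Hence
\[
\sigma_{i,t}(\theta)\ge\min\Big\{1,\ \min_{j\in\Rg,\ 1\le\tau\le t}2^{t-\tau}\bar\pi_{j,\tau}(\theta)\Big\}.
\]
By the bound following \eqref{eq:lik}, $\max_\Theta\log L_{j,\tau}\le C|\xi_{j,\tau}|^2/\tau$. Together with Lemma \ref{lem:1}(c), this gives $\bar\pi_{j,\tau}\ge c\exp(-C|\xi_{j,\tau}|^2/\tau)$ on $B_t(1)$.

If $\tau\ge t/2$, then $|\xi_{j,\tau}|^2/\tau\le2M^2$. If $\tau<t/2$, then $|\xi_{j,\tau}|\le2\tau$ gives $|\xi_{j,\tau}|^2/\tau\le2M\sqrt t$, and the factor $2^{t-\tau}\ge2^{t/2}$ dominates. Thus $\sigma_{i,t}\ge c$ on $B_t(1)$, and $\int_\Theta\sigma_{i,t}\ge ct^{-k/2}$. Dividing the upper bound by this integral completes the proof.
\end{proof}

\section{Conclusion}
We determined how the min-rule behaves on a continuum of hypotheses. Its normalization step, which is harmless for finitely many hypotheses, makes beliefs uniform on convex bodies given by shortest paths, at scales given by iterated logarithms. We also characterized the shapes that Byzantine agents can impose on partially informed agents, and gave a resilient variant with the parametric rate. Two problems remain open: the attainable shapes when some regular agents are fully informed, and the limits for models that violate the constant rank assumption.

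\begin{thebibliography}{99}
\bibitem{jad} A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior}, 76, 2012.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky and C. A. Uribe. Fast convergence rates for distributed non-Bayesian learning. arXiv:1508.05161.
\bibitem{lalitha} A. Lalitha, T. Javidi and A. Sarwate. Social learning and distributed hypothesis testing. arXiv:1410.4307.
\bibitem{source} A. Mitra, J. A. Richards and S. Sundaram. A new approach for distributed hypothesis testing with extensions to Byzantine-resilience. arXiv:1903.05817.
\bibitem{journal} A. Mitra, J. A. Richards and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: improved learning rate and Byzantine-resilience. arXiv:1907.03588.
\bibitem{quant} A. Mitra, J. A. Richards, S. Bagchi and S. Sundaram. Distributed inference with sparse and quantized communication. \emph{IEEE Transactions on Signal Processing}, 69, 2021.
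\bibitem{wu} B. Wu, S. Carr, S. Bharadwaj, Z. Xu and U. Topcu. Byzantine-resilient distributed hypothesis testing with time-varying network topology. arXiv:2008.00164.
\bibitem{infinite} A. Nedi\'c, A. Olshevsky and C. A. Uribe. Distributed learning with infinitely many hypotheses. arXiv:1605.02105.
\bibitem{bvm} B. Wu and C. A. Uribe. Frequentist guarantees of distributed (non)-Bayesian inference. arXiv:2311.08214.
\bibitem{robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1970.
\bibitem{schwarz} G. Schwarz. Estimating the dimension of a model. \emph{Annals of Statistics}, 6, 1978.
\bibitem{dubois} D. Dubois and H. Prade. Representation and combination of uncertainty with belief functions and possibility measures. \emph{Computational Intelligence}, 4, 1988.
\end{thebibliography}
\end{document}
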